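# A Factorial Law for Specific and Shared Causal Models and Mechanism-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery is often attempted on many individuals, each of whom has their own causal model and is observed only a few times. The identifiability theorem of Huang et al. for such data asks for about $2q$ samples per individual to separate $q$ groups. We show that the number of mechanisms that can be separated grows factorially with the number of samples. Consider linear non-Gaussian acyclic models with $q$ coefficient matrices and a shared causal order, and let every individual have their own noise distributions. Then $l$ samples per individual identify the matrices, their proportions, and the optimal clustering rule **if and only if $l!\ge 2q$**. This holds for any number of variables, and the order may be unknown once $l\ge6$. If a causal effect between two variables varies freely across individuals, exactly its first $l!-1$ moments are identifiable. If groups may have opposite causal directions, the number of samples needed to find the mechanisms grows by at most a term independent of $q$.

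## 1 Introduction

A linear acyclic causal model with non-Gaussian noise (LiNGAM) is determined by the distribution it generates [15]. Clinical and neuroimaging studies rarely have a single such distribution. Patients differ in the strength of causal effects, and also in baseline levels, variability, and the shape of their noise. These differences may be related, as when strong responders are also more erratic. Many patients can be recruited, but each supplies few records. How much can be learned about the mechanisms in the population from $l$ records per individual?

Huang et al. [8] introduced the specific and shared causal model (SSCM) for this situation. They proved identifiability when $l>2q-1$ and all members of each of the $q$ groups have identical coefficients and noise distributions. They left variation within groups open. Their bound comes from Vandermeulen and Scott [20], who showed that $2q-1$ samples are necessary and sufficient for arbitrary mixtures of $q$ distributions.

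Fewer samples suffice under linear independence conditions on the components [1, 19, 20], or for mixtures of regressions with one noise law per component [9]. All these results require finitely many component distributions, so they fail to apply when noise is individual. Within causal discovery, a shared order has been used with many samples per data set [13]. Other approaches use individual intercepts [14], Gaussian random effects [17], or independently drawn mechanisms [7]. In panel econometrics, average coefficients are identifiable under weak conditions [4, 6]. Results on their distribution or higher moments restrict the dependence of coefficients on errors [2] or on regressors [3]. Without such restrictions, one might expect the behavior of binomial mixtures, where $l$ samples reveal $l$ moments and give a resolution of order $1/l$ [18].

We show that for causal effects the relevant number is $l!$. In a model with arbitrary dependence between an individual's coefficients and noise distributions, we obtain the following results: (1) With a shared order, $q$ mechanisms are identifiable exactly when $l!\ge2q$. (2) Without any groups, the distribution of a bivariate causal effect is identifiable to a resolution of exact order $1/l!$. (3) With arbitrary causal directions and a fixed number of variables, $(1+o(1))\log q/\log\log q$ samples are necessary and sufficient to find the mechanisms.

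## 2 Specific and Shared Causal Models

An individual is described by $\theta=(B,f_1,\dots,f_m)$, where $B$ is an $m\times m$ matrix and the $f_i$ are probability densities on $\mathbb R$. The individual supplies $l$ samples

$$X(t)=BX(t)+E(t),\qquad t=1,\dots,l. \tag{1}$$

Given $\theta$, all noise terms $e_i(t)$ are independent, and $e_i(t)$ has density $f_i$. Write $P_\theta$ for the law of $X(t)$ and $\mathbf X$ for the $m\times l$ data matrix. We call $B$ the individual's *mechanism*. We do not treat time-lagged effects.

A *population* is a probability law $\Pi$ for $\theta$ with two properties:

* **(A1)** Almost surely, $B$ is acyclic and no $f_i$ is Gaussian.
* **(A2)** $\mathbb E\prod_i(1+\|f_i\|_\infty)^5<\infty$.

Condition (A2) is needed only for learning an unknown shared order. Nothing is assumed about the dependence among $B,f_1,\dots,f_m$. As the number $n$ of individuals tends to infinity, the data reveal

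$$V_l(\Pi)=\int P_\theta^{\otimes l}\,d\Pi(\theta).$$

Two populations are *$l$-equivalent* if they have the same $V_l$. A quantity is *identifiable* in a class of populations if it agrees on all $l$-equivalent members of the class.

The *population graph* contains $j\to i$ when $\Pi(b_{ij}\ne0)>0$. It is acyclic exactly when the individuals share a causal order. If $B$ takes finitely many values, those with positive probability are the mechanisms of the population. A *group* consists of all individuals with a given mechanism, and may contain a continuum of distributions $P_\theta$.

Throughout, a permutation $\sigma\in S_l$ acts on $\mathbb R^l$ by permuting coordinates, and $\hat f(\tau)=\int e^{\mathrm i\tau y}f(y)\,dy$. We put

$$l^*(q)=\min\{l\ge1:l!\ge2q\}=(1+o(1))\frac{\log q}{\log\log q}.$$

## 3 Model Identifiability

We state the results with proof sketches. Complete proofs are in the supplementary material.

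### 3.1 Finitely Many Mechanisms

**Theorem 1.** *Let $m\ge2$ and $q\ge1$. Consider the populations satisfying the following conditions:*

1. *There are at most $q$ mechanisms.*
2. *The mechanisms share a causal order, which is known if $l\le5$ and may be unknown if $l\ge6$.*

*The joint law of $(B,\mathbf X)$ is identifiable if and only if $l!\ge2q$. If $l!<2q$, there are two $l$-equivalent populations with the same order and no mechanism in common.*

Table 1 compares this with the general mixture bound. With a known order, the theorem also holds for nonlinear additive noise models with real-analytic mechanisms (Remark S1). The necessity statement uses individual noise distributions, and we do not claim it for the smaller model in which noise is shared within groups.

Table 1: Number of groups covered by $l$ samples per individual

| $l$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
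| $l\ge2q-1$ [20] | 2 | 2 | 3 | 3 | 5 |
| Theorem 1 | 3 | 12 | 60 | 360 | 1,814,400 |

The unknown order is handled by an auxiliary result that needs no groups.

**Proposition 1.** *If the population graph of $\Pi$ is acyclic, then every population that is $6$-equivalent to $\Pi$ has the same population graph.*

*Proof Sketch of Theorem 1.* Take two variables with data rows $x$ and $y=bx+e$. The Fourier transform in $y$ of the observed density is

$$\sum_k e^{\mathrm ib_k\langle\tau,x\rangle}F_k(x,\tau).$$

Each unknown $F_k$ is symmetric in $\tau$, because an individual's errors are exchangeable. Permuting $\tau$ therefore gives $l!$ equations in the same unknowns, and these equations have maximal rank almost everywhere. Two competing populations involve at most $2q$ slopes, so $l!\ge2q$ suffices. Induction handles more variables without using more samples. The converse is the construction in Section 6. $\square$

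### 3.2 Freely Varying Mechanisms

We now drop the groups. Let $G$ be a known acyclic graph containing the population graph. When the order is shared and $l\ge6$, Proposition 1 supplies such a graph. Let $b_i\in\mathbb R^{d_i}$ collect the coefficients of the $d_i$ parents of $i$ in $G$.

**Theorem 2.** *Consider the populations on $G$ in which $B$ has finite moments of all orders.*

1. *The expectation $\mathbb E\prod_{i:d_i\ge1}g_i(b_i)$ is identifiable whenever each $g_i$ is a polynomial of degree less than $\lfloor l/d_i\rfloor!$.*
2. *Let $G$ be $1\to2$, with coefficient $b$, and let $g$ be continuous. Among populations with bounded $b$, the expectation $\mathbb Eg(b)$ is identifiable if and only if $g$ is a polynomial of degree less than $l!$.*
3. *For the same graph and $|b|\le1$, the supremum over $l$-equivalent pairs of the Wasserstein-1 distance between the laws of $b$ lies in $[2/l!,\ \pi/l!]$.*

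Thus four samples per individual determine 23 moments of the individual causal effect, and not the 24th. Part 1 also settles the within-group variation question of [8] for instantaneous models with a shared order, using $O(d\,l^*(q))$ samples, where $d=\max_id_i$.

**Corollary 1.** *Suppose the coefficients on $G$ follow a mixture of at most $q$ Gaussians. Their law is identifiable if $\lfloor l/d\rfloor!\ge4q-1$, whatever the individual noise distributions.*

*Proof Sketch of Theorem 2.* Given the individual and $x$, the projection $\langle\sigma\tau,y\rangle$ is $b\langle\sigma\tau,x\rangle$ plus an error whose law does not depend on $\sigma$. In effect, we see the response to $l!$ different values of the cause under one error law. Interpolation through these values extracts powers of $b$. Section 6 shows that nothing more can be extracted. $\square$

### 3.3 Opposite Causal Directions

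A distinctive aim of the SSCM is to allow an edge to be reversed in some groups. The factorial law survives this.

**Theorem 3.** *Let $m\ge2$. Consider the populations with at most $q$ mechanisms, each with its own unknown causal order, in which $X(1)$ has finite moments of all orders. The set of mechanisms is identifiable if*

$$l\ge l^*(q)+2m^2(m-1), \tag{2}$$

*and is not identifiable if $l<l^*(q)$. In the subclass where noise distributions are constant within groups, (2) identifies $\Pi$ completely.*

The conclusion cannot be extended to the group proportions in the full class. Section 6 shows that no finite $l$ identifies them.

*Proof Sketch.* From the extra samples we build statistics whose conditional means are $w(\theta)g(B)$. Here $w$ is a weight that measures non-Gaussianity, and $g$ is any product of one entry from each row of $I-B$. A suitable $g$ removes all unresolved mechanisms except some that share an order. The argument for Theorem 1 then separates these. $\square$

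## 4 Model Identification

For $1\to2$, the argument gives an estimator that never fits a noise distribution. Fix $\tau\in\mathbb R^l$ with distinct entries, and list the permutations as $\sigma_0,\sigma_1,\dots$. The numbers $s_a=\langle\sigma_a\tau,x\rangle$ are almost surely distinct. For $k<l!$ define

$$T_k=\sum_{a=0}^k\frac{\langle\sigma_a\tau,y\rangle^k}{\prod_{a'\le k,\ a'\ne a}(s_a-s_{a'})}. \tag{3}$$

If the noise has a $k$-th moment, the conditional mean of (3) is the $k$-th divided difference of the polynomial $s\mapsto\mathbb E_\theta(bs+\langle\tau,e\rangle)^k$. This is its leading coefficient, so

$$\mathbb E[T_k\mid\theta,x]=b^k.$$

Suppose there are exactly $q\le l!/2$ slopes $\beta_1,\dots,\beta_q$ and $\mathbb E|y|^{4q-2}<\infty$. Put $\omega=\prod_{a<a'<2q}\min(1,|s_a-s_{a'}|)$. For $k<2q$, the variable $\omega T_k$ has finite variance, and

$$\mathbb E[\omega T_k]=\sum_{r=1}^qv_r\beta_r^k,\qquad v_r=\mathbb E[\omega\mathbf 1\{b=\beta_r\}]>0. \tag{4}$$

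Replace the left sides by averages over individuals and solve by Prony's method. The Jacobian of (4) is a confluent Vandermonde matrix with rescaled columns, hence nonsingular. By the delta method, the estimated slopes are $\sqrt n$-consistent and asymptotically normal. Their variance may be very large when $q$ is large.

## 5 Mechanism-based Clustering

Let $\nu_C(\cdot)=\Pr(B=C,\ \mathbf X\in\cdot)$. When $l!\ge2q$, Theorem 1 identifies each $\nu_C$, and hence the posterior

$$\Pr(B=C\mid\mathbf X)=\frac{d\nu_C}{dV_l}(\mathbf X).$$

Unlabeled data therefore determine the same Bayes-optimal assignment rule as labeled data.

When $l!<2q$, any rule that assigns a coefficient matrix to an individual has the same output distribution in the two populations of Theorem 1. Their mechanisms are disjoint. In one of them, the rule is wrong with probability at least $1/2$, however large $n$ is.

## 6 Non-Identifiability Results

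**Too many mechanisms.** All the factorial lower bounds come from one construction.

**Proposition 2.** *Let $L=l!$, $b_0\in\mathbb R$, and $h\ne0$. There are two $l$-equivalent populations on $1\to2$, with all moments finite, in which $b=b_0+hK$. In the first, $K$ is $\mathrm{Binomial}(L,1/2)$ conditioned to be even. In the second, it is conditioned to be odd.*

*Proof Sketch.* Draw a uniformly random set $\mathcal S\subseteq S_l$ whose size has a prescribed parity, and put

$$y=\epsilon\sum_{\sigma\in\mathcal S}(\sigma x-x).$$

This is a regression with slope $-\epsilon|\mathcal S|$ and exchangeable errors. Adding or removing the identity permutation changes the parity and leaves $y$ unchanged. However, these errors are neither conditionally i.i.d. nor independent of $x$. The main work is to find one reweighting of $x$ and one additional noise, common to all slopes, that turn every group into a mixture of models (1). $\square$

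**The prevalence of a direction.** Take a bivariate Gaussian law with mean zero and correlation $1/2$. Write it as a model $1\to2$, multiply each of the two noise densities by $1+\vartheta\sin(\cdot)$, and call the resulting law $P_\vartheta$. Define $Q_\vartheta$ in the same way from the representation $2\to1$. For $0<\vartheta\le1$ the noises are non-Gaussian.

Both $P_\vartheta^{\otimes l}$ and $Q_\vartheta^{\otimes l}$ are polynomials of degree $2l$ in $\vartheta$, and they agree at $0$. Taking finite differences of order $N=2l+1$ gives

$$\sum_{k\text{ odd}}\binom NkP_{k/N}^{\otimes l}+\sum_{k>0\text{ even}}\binom NkQ_{k/N}^{\otimes l}=\sum_{k>0\text{ even}}\binom NkP_{k/N}^{\otimes l}+\sum_{k\text{ odd}}\binom NkQ_{k/N}^{\otimes l}.$$

After division by $2^N-1$, the two sides come from populations with the same two mechanisms. Their proportions of the direction $1\to2$ differ by $1/(2^N-1)$.

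## 7 Conclusions and Future Work

When individuals have their own noise distributions, $l$ samples per individual separate $l!/2$ mechanisms with a shared order and determine $l!-1$ moments of a bivariate causal effect. Both numbers are exact. Several questions remain open. We do not know whether Theorem 1 holds with an unknown order for $l\le5$, whether the term $2m^2(m-1)$ can be made independent of $m$, or how far the degree bound in Theorem 2 can be raised for several parents. Efficient estimation and time-lagged effects also remain to be studied.

# Supplementary Material

Propositions 1 and 2 are proved in Sections S2 and S3, independently of the theorems.

## S1 Proof of Theorem 1

Call an integrable function $\rho$ on $\mathbb R^{m\times l}$ *$C$-symmetric* if $\rho(\mathbf X)=F((I-C)\mathbf X)$, where $F$ is unchanged when the entries of any one row are permuted. Every signed mixture, with finite total variation, of laws $P_\theta^{\otimes l}$ with $B=C$ has a $C$-symmetric density.

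**Lemma S1.** *Let $C_1,\dots,C_N$ be distinct strictly lower triangular matrices, with $N\le l!$. If $\rho_k$ is $C_k$-symmetric and $\sum_k\rho_k=0$ almost everywhere, then every $\rho_k$ vanishes almost everywhere.*

*Proof.* We use induction on $m$. For $m=1$ there is only one matrix.

Split $\mathbf X$ into its first $m-1$ rows $x$ and its last row $y\in\mathbb R^l$. Sort the matrices into classes according to their last rows, with distinct values $c_1,\dots,c_p\in\mathbb R^{m-1}$. For $k$ in class $r$, put $\tilde\rho_k(x,e)=\rho_k(x,x^{\mathsf T}c_r+e)$. Let $R_r$ be the sum of these functions over the class. It is symmetric in $e$, and

$$\sum_rR_r(x,y-x^{\mathsf T}c_r)=0.$$

Take the Fourier transform in $y$ and evaluate it at $\sigma\tau$. For almost every $x$,

$$\sum_{r=1}^p\exp(\mathrm i\,c_r^{\mathsf T}x\,\sigma\tau)\,\hat R_r(x,\tau)=0\qquad\text{for all }\tau\in\mathbb R^l,\ \sigma\in S_l. \tag{5}$$

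Since $p\le l!$, we can choose distinct permutations $\sigma_1,\dots,\sigma_p$. Let

$$\mathcal D(x,\tau)=\det\big[\exp(\mathrm i\,c_r^{\mathsf T}x\,\sigma_a\tau)\big]_{a,r\le p}.$$

Choose $u$ such that the numbers $\gamma_r=c_r^{\mathsf T}u$ are distinct. Choose $\tau_0$ with distinct entries summing to zero, and then $\xi\in\mathbb R^l$ such that the numbers $s_a=\langle\xi,\sigma_a\tau_0\rangle$ are distinct. The exponential series and the Cauchy–Binet formula give

$$\mathcal D(u\xi^{\mathsf T},\epsilon\tau_0)=\frac{(\mathrm i\epsilon)^{p(p-1)/2}}{\prod_{j<p}j!}\prod_{r<r'}(\gamma_{r'}-\gamma_r)\prod_{a<a'}(s_{a'}-s_a)\,(1+O(\epsilon)). \tag{6}$$

This is nonzero for small $\epsilon>0$. Being real-analytic, $\mathcal D$ is nonzero almost everywhere. Hence (5) forces $R_r=0$ for every $r$.

Fix a class. For almost every $e$, its functions $\tilde\rho_k(\cdot,e)$ are integrable and sum to zero. Each is symmetric for the leading $(m-1)\times(m-1)$ block of $C_k$, and these blocks are distinct within the class. The induction hypothesis finishes the proof. $\square$

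*Proof of Theorem 1.* Let $l!\ge2q$, and let $\Pi,\Pi'$ be $l$-equivalent. They have a common order, by assumption or by Proposition 1. Together they have at most $2q$ mechanisms $C$. The differences $\nu_C-\nu'_C$ have $C$-symmetric densities and sum to zero. By Lemma S1, each is zero.

Let $l!<2q$. The populations of Proposition 2 have disjoint sets of at most $\lfloor l!/2\rfloor+1\le q$ slopes. For $m>2$, append independent uniform variables to both. $\square$

**Remark S1.** With a known order, replace (1) by $x_i=g_i(x_1,\dots,x_{i-1})+e_i$, where each $g_i$ is real-analytic on $\mathbb R^{i-1}$ and $g_i(0)=0$. Define symmetry using these residuals. Only the nonvanishing of $\mathcal D$ needs a new check. Its entries are now $\exp(\mathrm i\sum_t(\sigma_a\tau)_t\,g^{(r)}(x(t)))$, for distinct functions $g^{(r)}$. Choose $x_0$ at which their gradients $c_r$ are distinct, and set $x(t)=x_0+\eta\xi_tu$ and $\tau=\epsilon\tau_0/\eta$. As $\eta\to0$, the determinant tends to (6). So the threshold is again $l!\ge2q$.

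## S2 Proof of Proposition 1

We combine three earlier ideas. These are squaring a test functional, as in the determinedness results of [20], conditioning on nearly equal regressors [6], and using cyclically permuted contrasts [10].

**Lemma S2.** *Let $Z$ and $W$ be disjoint blocks of variables, with $Z$ possibly empty, and let $p_\theta(z,w)$ be their joint density. For bounded measurable $h$, put*

$$H_\theta(z)=\int h(w_1,w_2,w_3)\prod_{t=1}^3p_\theta(z,w_t)\,dw_1dw_2dw_3.$$

*Then $\mathbb E\int|H_\theta(z)|^2dz$ is determined by $V_6(\Pi)$.*

*Proof.* If $Z$ is empty, $|H_\theta|^2$ is an expectation over six samples. Otherwise, convolve $p_\theta$ in $z$ with a Gaussian kernel $k_\epsilon$ of width $\epsilon$. This replaces $H_\theta$ by

$$H_\theta^\epsilon(z)=\mathbb E_\theta\Big[h(W(1),W(2),W(3))\prod_{t=1}^3k_\epsilon(z-Z(t))\Big].$$

So $\mathbb E\|H^\epsilon_\theta\|_2^2$ is determined by $V_6$.

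Use the norm $\|p\|^6=\int(\int|p|\,dw)^6dz$. Convolution does not increase this norm and converges in it as $\epsilon\to0$. By Hölder's inequality, $p\mapsto H$ comes from a bounded trilinear map into $L^2$. Thus $H_\theta^\epsilon\to H_\theta$ in $L^2$, and $\|H^\epsilon_\theta\|_2^2\le\|h\|_\infty^2\|p_\theta\|^6$.

Every principal submatrix of $(I-B)^{-1}$ has determinant one. Conditioning on the noise terms outside $Z$ therefore bounds the density of $Z$ by $\prod_{i\in Z}\|f_i\|_\infty$. Hence $\|p_\theta\|^6\le\prod_i(1+\|f_i\|_\infty)^5$, and dominated convergence applies by (A2). $\square$

*Proof of Proposition 1.* Let $1,\dots,m$ be an order for $\Pi$, and let $\Pi'$ be $6$-equivalent. We show by induction on $j<m$ that, $\Pi'$-almost surely, variable $j$ has no parent with a larger index.

Assume this for all earlier variables. Put $Z=(x_1,\dots,x_{j-1})$, $U=x_j$, and $Y=(x_{j+1},\dots,x_m)$. In both populations, given $\theta$ and $Z$, the vector $(U,Y)$ is a constant plus $(I-\tilde B)^{-1}(e_j,\dots,e_m)^{\mathsf T}$, where $\tilde B$ is the trailing block of $B$.

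**Step 1: a three-sample identity.** For distinct $u_1,u_2,u_3$, put $c_t=u_t-u_{t+1}$, with indices modulo 3. For rational vectors $\tau_1,\tau_2$, put $\tau_3=-(c_1\tau_1+c_2\tau_2)/c_3$. For a rational box $R\subset\mathbb R^3$, let

$$h=\mathbf 1_R(u_1,u_2,u_3)\big(e^{\mathrm i\sum_t\tau_t\cdot y_t}-e^{\mathrm i\sum_t\tau_t\cdot y_{t+1}}\big),$$

with $h=0$ at ties. Under $\Pi$, given $\theta$ and $Z$, the vector $Y$ is linear in $U$ plus independent noise. Since $\sum_tc_t\tau_t=0$, we have $H_\theta=0$.

By Lemma S2, these countably many $H_\theta(z)$ also vanish for $\Pi'$-almost every $\theta$ and almost every $z$. Fix such a $\theta$, condition on a typical value $z$, and let $\varphi_u(\tau)=\mathbb E[e^{\mathrm i\tau\cdot Y}\mid U=u]$. By continuity in the $\tau_t$, for almost every triple drawn from the law of $U$,

$$\prod_t\varphi_{u_t}(\tau_t)=\prod_t\varphi_{u_{t+1}}(\tau_t)\qquad\text{whenever }\sum_tc_t\tau_t=0. \tag{7}$$

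**Step 2: solving the identity.** Fix $u_1\ne u_2$ for which (7) holds for almost every $u_3$. Choose $\delta>0$ such that $\varphi_{u_1}$ and $\varphi_{u_2}$ have no zero in $|\tau|\le\delta$. Given $u_3$, let $O$ be the largest centered open ball, of radius at most $\delta$, on which $\varphi_{u_3}\ne0$.

On $O$ put $L_t=\log\varphi_{u_t}-\log\varphi_{u_{t+1}}$, using continuous logarithms that vanish at $0$. Then $\sum_tL_t(\tau_t)=0$ on the convex set $O^3\cap\{\sum_tc_t\tau_t=0\}$. Since $\sum_tc_t=0$, for each $\tau\in O$ and all small $\xi,\eta$,

$$L_1(\tau+\xi/c_1)+L_2(\tau+\eta/c_2)+L_3(\tau-(\xi+\eta)/c_3)=0.$$

This is Pexider's equation, whose continuous local solutions are affine. As $O$ is connected, $L_t=c_t\ell$ on $O$ for one linear function $\ell$. Hermitian symmetry gives $\ell(\tau)=\mathrm ia\cdot\tau$ with $a$ real. The vector $a$ is determined by $L_1$, so it does not depend on $u_3$. Thus

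$$\varphi_{u_3}(\tau)=e^{\mathrm i(u_3-u_1)a\cdot\tau}\varphi_{u_1}(\tau)\qquad(\tau\in O).$$

In particular, $|\varphi_{u_3}|$ is bounded away from zero on $O$, so $O$ has radius $\delta$. It follows that the characteristic function of $(U,Y-aU)$ factorizes near the origin.

**Step 3: non-Gaussianity.** We use the Darmois–Skitovich argument, as in [16], in local form. Up to constants, write $U=\sum_k\alpha_ke_k$ and $Y-aU=\sum_k\beta_ke_k$. The vectors $(\alpha_k,\beta_k)$, $k\ge j$, form a basis. With $\psi_k=\log\hat f_k$, the function $\sum_k\psi_k(\alpha_ks+\beta_k\cdot\tau)$ is locally a function of $s$ plus a function of $\tau$.

Take a mixed difference with small steps $s'$ and $\tau'$. This gives

$$\sum_k\Delta_{\alpha_ks'}\Delta_{\beta_k\cdot\tau'}\psi_k(v_k)=0,$$

where the $v_k=\alpha_ks+\beta_k\cdot\tau$ vary independently near $0$. Each summand is therefore constant in $v_k$. If $\alpha_k\ne0$ and $\beta_k\ne0$, all small third differences of $\psi_k$ vanish. Then $\psi_k$ is quadratic near $0$, so $f_k$ is Gaussian, contrary to (A1).

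At most one basis vector has $\beta_k=0$, and $\alpha_j=1$. Hence $\alpha_k=0$ for $k>j$, and the first row of $\tilde B$ is zero. This completes the induction.

**Step 4: the edges.** For $j<i$, let $W=(x_j,x_i)$, and let $Z$ consist of the other variables before $i$. For rational $a,a'$, take

$$h=e^{\mathrm i(ax_j(1)+a'x_i(1))}-e^{\mathrm i(ax_j(1)+a'x_i(2))}.$$

All the corresponding $H_\theta$ vanish exactly when $x_j$ and $x_i$ are independent given $Z$ under $P_\theta$. Given $Z$, the variable $x_j$ has a density and $x_i$ is $b_{ij}x_j$ plus independent noise. So this independence is equivalent to $b_{ij}=0$. By Lemma S2, it holds $\Pi$-almost surely if and only if it holds $\Pi'$-almost surely. $\square$

## S3 Proof of Proposition 2

For $x\in[0,1]^l$, $\tau\in\mathbb R^l$, and $0\le k\le L=l!$, put

$$z_\sigma=e^{\mathrm i\epsilon\langle\tau,\sigma x\rangle},\qquad D_k(x,\tau)=\binom Lk^{-1}\sum_{\mathcal S\subseteq S_l,\ |\mathcal S|=k}\ \prod_{\sigma\in\mathcal S}z_\sigma.$$

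Each $D_k$ is symmetric in $x$ and, separately, in $\tau$. Also $D_k(x,0)=1$, and

$$\sum_{k=0}^L(-1)^k\binom Lke^{-\mathrm i\epsilon k\langle\tau,x\rangle}D_k=\prod_{\sigma\in S_l}\Big(1-\frac{z_\sigma}{z_{\mathrm{id}}}\Big)=0. \tag{8}$$

For a continuous $u:[0,1]\to[1,2]$ and a probability measure $\gamma$ on $\mathbb R$, write

$$[u,\gamma](x,\tau)=\prod_{t=1}^lu(x_t)\hat\gamma(\tau_t).$$

For a signed measure, let $M_p(\gamma)=\int(1+|y|)^p\,d|\gamma|$. This is submultiplicative under convolution. The next lemma borrows the idea of a signed Lévy measure from the theory of quasi-infinitely divisible laws [11].

**Lemma S3.** *For small $\epsilon>0$, there are pairs $(u_j,\gamma_j)$ and real numbers $c_{kj}$ such that*

$$D_k=\exp\Big(\sum_{j\ge1}c_{kj}[u_j,\gamma_j]\Big)\qquad\text{on }[0,1]^l\times[-1,1]^l,$$

*and $\sum_j|c_{kj}|M_p(\gamma_j)<\infty$ for all $k$ and all $p\ge0$.*

*Proof.* Choose a real Schwartz function $\kappa$ with $\hat\kappa(s)=\mathrm is$ on $[-1,1]$, and let $R=\|\kappa\|_1\ge1$. As a power series in $(x,\mathrm i\tau)$, the function $D_k-1$ has nonnegative coefficients. At $x_t=1$ and $\mathrm i\tau_t=2R$ it equals $e^{2R\epsilon lk}-1$, which is less than $1$ for small $\epsilon$. Therefore

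$$\log D_k=\sum_{\alpha,\beta}a_{\alpha\beta}\,x^\alpha(\mathrm i\tau)^\beta,\qquad a_{\alpha\beta}\in\mathbb R,\quad\sum_{\alpha,\beta}|a_{\alpha\beta}|(2R)^{|\beta|}<\infty. \tag{9}$$

On $[0,1]$, the power $s^r=(1+s^r)-1$ is a difference of two functions with values in $[1,2]$. On $[-1,1]$, the power $(\mathrm is)^r$ is the transform of $\kappa^{*r}$, where $\kappa^{*0}=\delta_0$. The moment bound for a sum of $r$ independent variables with density $|\kappa|/R$ gives $M_p(\kappa^{*r})\le C_p(1+r)^pR^r$.

Split $\kappa^{*r}$ into its positive and negative parts and normalize them. Each monomial in (9) becomes a finite real combination of products $\prod_tv_t(x_t)\hat\eta_t(\tau_t)$, with $1\le v_t\le2$ and probability measures $\eta_t$. The absolute coefficients, weighted by $\prod_tM_p(\eta_t)$, sum to at most $C_{p,l}(2R)^{|\beta|}$.

Now average (9) over permutations of $x$ and, separately, of $\tau$. This leaves $\log D_k$ unchanged. Apply the polarization identity

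$$\sum_{\sigma\in S_l}\prod_tv_{\sigma(t)}(x_t)=\sum_{\emptyset\ne J\subseteq\{1,\dots,l\}}(-1)^{l-|J|}|J|^l\prod_t\bar v_J(x_t),\qquad\bar v_J=\frac1{|J|}\sum_{j\in J}v_j,$$

to the $v_t$ and also to the $\hat\eta_t$. Each averaged product becomes a combination of terms $[\bar v_J,\bar\eta_{J'}]$, with total absolute coefficient depending only on $l$. Moreover, $M_p(\bar\eta_{J'})\le\prod_tM_p(\eta_t)$. Summability now follows from (9). Finally, list the pairs arising for all $k$ in one sequence. $\square$

*Proof of Proposition 2.* Let $f_0$ be a Schwartz probability density with $\hat f_0$ supported in $[-1,1]$. Put $c_j=\sum_k|c_{kj}|$ and

$$\Phi(x,\tau)=\prod_t\hat f_0(\tau_t)\cdot\exp\Big(\sum_jc_j[u_j,\gamma_j]\Big).$$

The numbers $\lambda_{kj}=c_j+c_{kj}$ are nonnegative. By Lemma S3,

$$\Phi D_k=\prod_t\hat f_0(\tau_t)\sum_{r\ge0}\frac1{r!}\sum_{j_1,\dots,j_r}\ \prod_{a=1}^r\lambda_{kj_a}[u_{j_a},\gamma_{j_a}]. \tag{10}$$

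This holds for all $\tau\in\mathbb R^l$, because both sides vanish outside $[-1,1]^l$.

Each term of (10) is a nonnegative multiple of $\prod_tf_1(x_t)\hat f_2(\tau_t)$, for the probability densities

$$f_1\propto\mathbf 1_{[0,1]}\,u_{j_1}\cdots u_{j_r},\qquad f_2=f_0*\gamma_{j_1}*\cdots*\gamma_{j_r}.$$

The multiple is at most $2^{rl}\prod_a\lambda_{kj_a}/r!$, so the multiples are summable. Setting $\tau=0$ and integrating shows that their sum is $c=\int\Phi(x,0)\,dx$, for every $k$. We thus obtain probability laws $\Lambda_k$ on pairs $(f_1,f_2)$ such that

$$\int\prod_tf_1(x_t)\hat f_2(\tau_t)\,d\Lambda_k=\Phi D_k/c.$$

Neither density is Gaussian, since $f_1$ and $\hat f_2$ have compact support. We also have

$$\|f_1\|_\infty\le2^r,\qquad\|f_2\|_\infty\le\|f_0\|_\infty,\qquad M_p(f_2)\le M_p(f_0)\prod_aM_p(\gamma_{j_a}).$$

The factor $1/r!$ then gives (A2) and finiteness of all moments.

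Define a population by drawing an even $k$ with probability $2^{1-L}\binom Lk$, setting $b=-\epsilon k$, and drawing $(f_1,f_2)$ from $\Lambda_k$. The Fourier transform in $y$ of its $l$-sample density is

$$\frac{2^{1-L}\,\Phi}{c}\sum_{k\text{ even}}\binom Lke^{-\mathrm i\epsilon k\langle\tau,x\rangle}D_k.$$

By (8), using odd $k$ gives the same function. The two populations are therefore $l$-equivalent. Replacing $x_2$ by $b_0x_1-(h/\epsilon)x_2$ in both gives the stated slopes. $\square$

## S4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* **Part 1.** Order the variables along $G$. It suffices to treat monomials $g_i(b_i)=b_i^{\alpha_i}$. Consider one row $i$ with $\alpha=\alpha_i\ne0$. Put $d=d_i$ and $r=\lfloor l/d\rfloor$, so that $|\alpha|<r!$. Let $x\in\mathbb R^{d\times l}$ be the parents' data and $y$ the data in row $i$. Fix $\tau$ with distinct entries, and put $s_\sigma=x\,\sigma\tau\in\mathbb R^d$.

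We claim that the matrix $(s_\sigma^\beta)_{\sigma\in S_l,\,|\beta|\le|\alpha|}$ has full column rank for almost every $x$. Its minors are polynomials in $x$, so one example suffices. Take $d$ disjoint blocks of $r$ sample indices. Let row $j$ of $x$ be generic on block $j$ and zero elsewhere. As $\sigma$ permutes within blocks, $s_\sigma$ runs over a product grid with $r!$ values on each axis. No nonzero polynomial of degree less than $r!$ vanishes on this grid, which proves the claim.

Hence there are measurable functions $c_\sigma(x)$ with $\sum_\sigma c_\sigma s_\sigma^\beta=\alpha!\,\mathbf 1\{\beta=\alpha\}$ for all $|\beta|\le|\alpha|$. Put

$$T_\epsilon=(\mathrm i\epsilon)^{-|\alpha|}\sum_\sigma c_\sigma(x)\,e^{\mathrm i\epsilon\langle\sigma\tau,y\rangle}.$$

Given $\theta$ and the rows before $i$, its mean is

$$\prod_t\hat f_i(\epsilon\tau_t)\cdot(\mathrm i\epsilon)^{-|\alpha|}\sum_\sigma c_\sigma e^{\mathrm i\epsilon b_i\cdot s_\sigma}.$$

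By Taylor's theorem, this tends to $b_i^\alpha$ as $\epsilon\to0$, and is bounded in modulus by $\sum_\sigma|c_\sigma||b_i\cdot s_\sigma|^{|\alpha|}$.

Define finite signed measures on the first $i$ rows by

$$\mu_i(A)=\mathbb E\Big[\mathbf 1_A(\mathbf X_{\le i})\prod_{k>i}b_k^{\alpha_k}\Big].$$

For any set $A$ of values of the first $i-1$ rows on which $x$ and the $c_\sigma(x)$ are bounded, dominated convergence gives

$$\mu_{i-1}(A)=\lim_{\epsilon\to0}\int\mathbf 1_AT_\epsilon\,d\mu_i.$$

Countably many such sets cover the space up to a Lebesgue null set, and $\mu_{i-1}$ has a density. So $\mu_i$ determines $\mu_{i-1}$. If $\alpha_i=0$ or $d_i=0$, then $\mu_{i-1}$ is simply a marginal of $\mu_i$. Starting from $\mu_m=V_l$, we obtain $\mu_0=\mathbb E\prod_ib_i^{\alpha_i}$.

**Part 2.** Sufficiency is Part 1. If $\mathbb Eg(b)$ is identifiable, Proposition 2 gives $\sum_k(-1)^k\binom Lkg(b_0+hk)=0$ for all $b_0$ and $h$. A continuous function whose $L$-th differences vanish is a polynomial of degree less than $L$.

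**Part 3.** For the lower bound, take $b_0=-1$ and $h=2/L$ in Proposition 2. The two supports are at distance $2/L$.

For the upper bound, we use the Favard–Akhiezer–Krein form of Jackson's theorem [5, Ch. 7]: every 1-Lipschitz $2\pi$-periodic function is uniformly within $\pi/(2L)$ of a trigonometric polynomial of degree less than $L$. Apply it to $g(\cos\cdot)$ and take even parts. Every 1-Lipschitz $g$ on $[-1,1]$ is then within $\pi/(2L)$ of a polynomial of degree less than $L$. By Part 1, the two expectations of $g$ differ by at most $\pi/L$. Kantorovich duality finishes the proof. $\square$

*Proof of Corollary 1.* Part 1 identifies the first $4q-2$ moments of every linear function of $B$. Two mixtures of at most $q$ univariate Gaussians that agree in these moments are equal [12]. Degenerate components are covered by first adding an independent standard Gaussian. The Cramér–Wold theorem then identifies the law of $B$. $\square$

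## S5 Proof of Theorem 3

The following lemma uses the joint diagonalization principle of [21]. Acyclicity lets us read the eigenvalues from the diagonal without knowing the order.

For a map $p:\{1,\dots,m\}\to\{1,\dots,m\}$, put $g_p(B)=\prod_i(I-B)_{i,p(i)}$. Let $\mathcal F$ be the countable set of rational linear combinations of indicators of rational boxes in $\mathbb R^m$.

**Lemma S4.** *For each $\chi\in\mathcal F$ there are a weight $w_\chi(\theta)\ge0$ and functions $h_{\chi,p}$ of $2m^2(m-1)$ samples, with polynomial growth, such that*

$$\mathbb E_\theta h_{\chi,p}=w_\chi(\theta)\,g_p(B)$$

*for all $p$ and all $\theta$ that satisfy (A1) and have finite variances. For every such $\theta$, some $w_\chi(\theta)$ is positive.*

*Proof.* Put $A=(I-B)^{-1}$, $D=X(1)-X(2)$, $S=X(1)+X(2)$, and $\zeta_i=e_i(1)-e_i(2)$. Swapping $e_i(1)$ and $e_i(2)$ changes the sign of $\zeta_i$ and fixes $S$ and the other $\zeta_j$. Hence

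$$\Sigma_\chi:=\mathbb E_\theta[DD^{\mathsf T}\chi(S)]=A\,\mathrm{diag}(\lambda_i(\chi))\,A^{\mathsf T},\qquad\lambda_i(\chi)=\mathbb E_\theta[\zeta_i^2\chi(S)].$$

Writing $1$ for the constant function and $\mathrm{adj}$ for the adjugate, we get

$$J:=\Sigma_\chi\,\mathrm{adj}(\Sigma_1)=A\,\mathrm{diag}(z_i)\,A^{-1},\qquad z_i=\det(\Sigma_1)\frac{\lambda_i(\chi)}{\lambda_i(1)}.$$

The matrix $A$ is triangular with unit diagonal in the individual's own order. So $J_{ii}=z_i$, and

$$\Big[\prod_{k\ne i}(J-J_{kk}I)\Big]_{ij}=(I-B)_{ij}\prod_{k\ne i}(z_i-z_k).$$

Set $j=p(i)$ and multiply over $i$. With $w_\chi=\prod_{i<k}(z_i-z_k)^2$, the right side becomes $(-1)^{m(m-1)/2}w_\chi g_p(B)$. The left side becomes a fixed homogeneous polynomial of degree $m^2(m-1)$ in the entries of $\Sigma_\chi$ and $\Sigma_1$. Each entry is an expectation over two samples. Using a separate pair of samples for each factor gives $h_{\chi,p}$.

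Suppose that $i\ne k$ and $z_i=z_k$ for all $\chi\in\mathcal F$. Then

$$\mathbb E_\theta[\zeta_i^2\mid S]/\lambda_i(1)=\mathbb E_\theta[\zeta_k^2\mid S]/\lambda_k(1).$$

The left side depends only on $e_i(1)+e_i(2)$, and the right side only on the independent variable $e_k(1)+e_k(2)$. Both are therefore constant. With $\phi=\hat f_i$, this gives $2(\phi')^2-2\phi\phi''=\lambda_i(1)\phi^2$. So $\log\phi$ is quadratic near $0$, contrary to (A1).

Each $z_i-z_k$ is thus a nonzero $\mathbb Q$-linear function of $\chi$. A vector space over $\mathbb Q$ is not a finite union of proper subspaces, so some $\chi$ makes all these differences nonzero. $\square$

*Proof of Theorem 3.* Non-identifiability for $l<l^*(q)$ follows from Proposition 2, as in Theorem 1.

Assume (2), and let $\Pi,\Pi'$ be $l$-equivalent. Let $C_1,\dots,C_N$, with $N\le2q$, be the mechanisms that occur in either population. Fix $\chi\in\mathcal F$ and define

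$$\mu_k=\int_{\{B=C_k\}}w_\chi(\theta)\,P_\theta^{\otimes l^*(q)}\,d(\Pi-\Pi')(\theta).$$

These signed measures are finite, because $w_\chi=\mathbb E_\theta h_{\chi,\mathrm{id}}$ and the data have all moments. Integrating $h_{\chi,p}$ over $2m^2(m-1)$ of the samples and keeping $l^*(q)$ others gives

$$\sum_kg_p(C_k)\,\mu_k=0\qquad\text{for every }p. \tag{11}$$

We claim that every $\mu_k$ is zero. Suppose not. Define the depth of a variable in a mechanism as the length of the longest directed path ending at it. Among the $k$ with $\mu_k\ne0$, choose $k_0$ with the largest sum of depths. If $i$ has depth $0$ in $C_{k_0}$, put $p(i)=i$. Otherwise, let $p(i)$ be a parent of $i$ whose depth is one less. Then $g_p(C_{k_0})\ne0$.

If $g_p(C_k)\mu_k\ne0$, then $C_k$ contains all the edges $p(i)\to i$ with $p(i)\ne i$. Every variable is therefore at least as deep in $C_k$ as in $C_{k_0}$. By maximality, the depths are equal. Sorting the variables by depth gives one causal order for all nonzero terms of (11). Lemma S1 now gives $g_p(C_{k_0})\mu_{k_0}=0$, a contradiction.

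Thus, for every $C$ and $\chi$,

$$\int_{\{B=C\}}w_\chi\,P_\theta^{\otimes l^*(q)}\,d\Pi=\int_{\{B=C\}}w_\chi\,P_\theta^{\otimes l^*(q)}\,d\Pi'. \tag{12}$$

If $\Pi(B=C)>0$, Lemma S4 and the countability of $\mathcal F$ give a $\chi$ for which the left side is nonzero. Then $\Pi'(B=C)>0$. Exchanging the populations shows that they have the same mechanisms.

Finally, suppose that noise is constant within groups. For this $\chi$, equation (12) reads

$$\pi\,w_\chi(\theta)\,P_\theta^{\otimes l^*(q)}=\pi'\,w_\chi(\theta')\,P_{\theta'}^{\otimes l^*(q)},$$

where $\pi,\pi'$ are the two proportions of the group. Normalizing gives $P_\theta=P_{\theta'}$. Both have mechanism $C$, so $\theta=\theta'$, and hence $\pi=\pi'$. $\square$
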